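# The exact loss of derivatives in planar acousto-electric tomography of finite type, with application to limited-angle data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of planar acousto-electric tomography (AET) when the Jacobians of the potentials may vanish. Let $m$ be the largest order to which they all vanish along curves crossing the current at $45^\circ$. For a smooth conductivity and smooth currents satisfying a boundary transversality condition, the linearized problem loses exactly $m/(m+1)$ derivatives if $m$ is finite, and at least one otherwise. For finite $m$, the sharp estimate with $L^2$ data holds locally for the nonlinear problem, and it implies the tangential cone condition in Sobolev spaces of sufficiently high order. If an arc of the boundary is insulated, every finite family of Lipschitz currents loses at least half a derivative, while three smooth electrodes on an arbitrarily short arc lose exactly one half. This last result is global. It allows the true conductivity to jump across smooth interior curves, and the competing conductivity needs a Sobolev bound only near the boundary.

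## 1. Introduction

Electrical conductivity distinguishes biological tissues well, but its recovery from boundary measurements alone is severely ill-posed. AET perturbs the body by ultrasound during the electrical measurement, which gives access to the power dissipated in the interior [3].

In this paper, $\Omega\subset\mathbb R^2$ is a bounded simply connected domain with smooth boundary. Currents $f_1,\dots,f_N$ of zero mean generate potentials $u_i$ by
$$
\nabla\cdot(\sigma\nabla u_i)=0\ \text{ in }\Omega,\qquad \sigma\partial_\nu u_i=f_i\ \text{ on }\partial\Omega. \tag{1.1}
$$
The conductivity $\sigma$ is sought from the matrix of power densities
$$
\mathbf H(\sigma)=(\sigma\nabla u_i\cdot\nabla u_j)_{i,j=1}^N,
$$
whose off-diagonal entries are obtained by polarization.

Stability is well understood when a Jacobian $D_{ij}=\det(\nabla u_i,\nabla u_j)$ stays away from zero. Uniqueness and Lipschitz estimates were obtained in [6, 9], and ellipticity of the linearization in [5, 14]. Convergence conditions for an iterative method were examined in [8]. A single power density leads instead to a hyperbolic equation and a loss of one derivative [4]. The propagation of singularities in non-elliptic configurations was studied in [7].

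In limited-angle AET the currents are confined to an arc. All gradients are tangent to the rest of the boundary, so every Jacobian vanishes there. The resulting ill-conditioning was investigated numerically in [12], and a Bayesian treatment was given in [19]. Boundary data with a nonzero Jacobian in the open domain were constructed in [13, 17, 18], but a uniform lower bound is impossible; see [17, Remark 2.5]. Zhu, Liu and Zhong [24] applied a two-point gradient-$\Theta$ (TPG-$\Theta$) method to such data and observed blurring away from the accessible arc. Their convergence analysis assumes the tangential cone condition. To our knowledge, the degree of ill-posedness of the limited-angle problem has not been determined.

We attach to the potentials a *type* $m\in\{0,1,\dots,\infty\}$, where $m=0$ is the known elliptic case, and prove the following.

1. For smooth $\sigma$ and smooth currents satisfying Assumption 3.1, the linearization loses exactly $\ell=m/(m+1)$ derivatives if $m<\infty$, and at least one otherwise (Theorem 3.5).
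2. In the same setting with $m<\infty$, the worst-case $L^2$ error on a small $H^p$ ball about $\sigma$, $p\ge2$, has exact order $\delta^{p/(p+\ell)}$, where $\delta$ is the $L^2$ noise level. For large $p$, the operator $\mathbf H$ satisfies the tangential cone condition on such a ball (Theorem 3.6).
3. If an arc is insulated, the best possible loss is exactly $1/2$, and three electrodes attain it. This holds globally, for piecewise smooth $\sigma$ and for competitors that are merely measurable away from the boundary. On compact subsets of $\Omega$ there is no loss (Theorem 4.2).

Several ingredients are borrowed. The hyperbolic structure comes from [4], and coercivity without boundary conditions is the Aronszajn–Smith argument [21]. The gain of $1/(m+1)$ derivatives is the one known for Hörmander vector fields [11, 16]. The passage to the nonlinear problem by interpolation follows [22], and convex boundary data are used as in [2, 17]. The new step is a reduction of linearized AET to a subelliptic system that remains valid up to the boundary.

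Section 2 collects properties of the forward map and a subelliptic inequality. Section 3 determines the loss of derivatives and its consequences for iterative regularization. Section 4 treats full and limited-angle data.

## 2. Preliminaries

Conductivities are scalar and lie between two positive constants. *Smooth* means $C^\infty$ up to the boundary. *Piecewise smooth* means smooth on each component of $\Omega$ minus finitely many disjoint smooth closed curves contained in $\Omega$. Smooth currents then give piecewise smooth potentials.

For $s\in\mathbb R$, the space $H^s$ on a domain consists of restrictions from $H^s(\mathbb R^2)$, and its norm is $\|\cdot\|_s$. On a bounded Lipschitz domain, a distribution whose derivatives of order at most $n$ lie in $H^{s-n}$ belongs to $H^s$, and
$$
\|\varphi\|_s\le C\sum_{|\alpha|\le n}\|\partial^\alpha\varphi\|_{s-n}; \tag{2.1}
$$
see [20]. Sobolev embedding and interpolation give, for $\ell\ge0$ and $p>0$,
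$$
\|\varphi\|_{L^4}^2\le C\|\varphi\|_{1/2}^2\le C\|\varphi\|_{-\ell}\|\varphi\|_{1+\ell},\qquad
\|\varphi\|_0\le C\|\varphi\|_{-\ell}^{\frac p{p+\ell}}\|\varphi\|_p^{\frac\ell{p+\ell}}. \tag{2.2}
$$

Let $J$ be the rotation by $\pi/2$ and let $\tau=J\nu$. Each potential has a stream function $v_i$ with
$$
\nabla v_i=\sigma J\nabla u_i\ \text{ in }\Omega,\qquad
\partial_\tau v_i=f_i,\quad \partial_\nu v_i=-\sigma\partial_\tau u_i\ \text{ on }\partial\Omega. \tag{2.3}
$$
It solves $\nabla\cdot(\sigma^{-1}\nabla v_i)=0$. For $\xi\in\mathbb R^N$ we write $u_\xi=\sum\xi_iu_i$, and likewise for other indexed functions.

The derivative of $\mathbf H$ in the direction $\rho=\sigma\gamma$ is
$$
(\mathbf H'(\sigma)\rho)_{ij}=\sigma\,(\gamma\nabla u_i\cdot\nabla u_j+\nabla u_i\cdot\nabla w_j+\nabla u_j\cdot\nabla w_i), \tag{2.4}
$$
where $w_i$ has zero mean and
$$
\int_\Omega\sigma(\nabla w_i+\gamma\nabla u_i)\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in H^1(\Omega). \tag{2.5}
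$$

**Lemma 2.1.** *Let $\sigma$ be piecewise smooth and let the currents be Lipschitz. Suppose that $\bar\sigma-\sigma$ and $\tilde\sigma-\sigma$ lie in a fixed bounded subset of $H^2(\Omega)$, and that $\bar\sigma,\tilde\sigma$ have a fixed positive lower bound. Then $\rho=\tilde\sigma-\bar\sigma$ satisfies*
$$
\|\mathbf H(\tilde\sigma)-\mathbf H(\bar\sigma)-\mathbf H'(\bar\sigma)\rho\|_0\le C\|\rho\|_{L^4}^2 .
$$

*Proof.* The coefficients are uniformly Hölder continuous on each piece. Hence the gradients of the potentials $\bar u_i,\tilde u_i$ are uniformly bounded, and the $W^{1,4}$ estimate holds; see [10, 15] for the interfaces. Thus $d_i=\tilde u_i-\bar u_i$ satisfies $\|\nabla d_i\|_{L^4}\le C\|\rho\|_{L^4}$. With $w_i$ computed at $\bar\sigma$,
$$
\int_\Omega\bar\sigma\nabla(d_i-w_i)\cdot\nabla\varphi=-\int_\Omega\rho\nabla d_i\cdot\nabla\varphi,
$$
so $\|\nabla(d_i-w_i)\|_0\le C\|\rho\|_{L^4}^2$. The remainder is a sum of terms $\bar\sigma\nabla\bar u_i\cdot\nabla(d_j-w_j)$, $\rho\nabla\bar u_i\cdot\nabla d_j$ and $\tilde\sigma\nabla d_i\cdot\nabla d_j$, each of which obeys the required bound. ∎

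The next inequality is of a classical kind. We prove it because it is needed up to the boundary, without boundary conditions.

**Lemma 2.2.** *Consider $\mathbb R^2$ or the half-plane $\{y_2>0\}$. Let $b$ be smooth, with $\partial_{y_2}^jb(0)\ne0$ for some $0\le j\le m$. Put $\kappa=1/(m+1)$ and let $t\ge0$. If $r$ vanishes outside a sufficiently small neighborhood of the origin, then*
$$
\|r\|_{t+\kappa}\le C\big(\|\partial_{y_2}r\|_t+\|br\|_{t+1}+\|r\|_t\big),
$$
*and the left side is finite whenever the right side is.*

*Proof.* We may modify $b$ away from the support of $r$. So assume that $b$ has bounded derivatives and that $|\partial_{y_2}^jb|\ge c$ on a strip $\mathbb R\times I$ containing this support.

Fix $y_1$. If $j\ge1$, the elementary sublevel estimate gives $|\{y_2\in I:|b|\le\beta\}|\le C\beta^{1/j}$. Hence $|b|\ge c'\varepsilon^m$ on at least half of any subinterval of length $\varepsilon\le1$, and this is also true for $j=0$. Apply Poincaré's inequality on subintervals of length comparable to $\lambda^{-\kappa}$ and add. This gives, for $\lambda\ge1$,
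$$
\lambda^\kappa\|\varphi\|_{L^2(I)}\le C\big(\|\varphi'\|_{L^2(I)}+\lambda\|b\varphi\|_{L^2(I)}\big).
$$

Let $\Delta_k$, $k\ge0$, be the Littlewood–Paley operators in $y_1$. Taking $\varphi=\Delta_kr$ and $\lambda=2^k$, we obtain
$$
2^{k\kappa}\|\Delta_kr\|_0\le C\big(\|\Delta_k\partial_{y_2}r\|_0+2^k\|\Delta_k(br)\|_0+2^k\|[b,\Delta_k]r\|_0\big).
$$
The family $(2^{k(t+1)}\Delta_k)_k$ is an $\ell^2$-valued pseudodifferential operator of order $t+1$ in $y_1$, so its commutator with $b$ has order $t$. Multiplying by $2^{kt}$ and summing squares therefore bounds $r$ in $L^2_{y_2}(H^{t+\kappa}_{y_1})$. The bounds on $r$ and $\partial_{y_2}r$ control $r$ in $H^{t+1}_{y_2}(L^2_{y_1})$. The intersection of these spaces embeds in $H^{t+\kappa}$. ∎

## 3. The loss of derivatives

Let $G$ be either $\Omega$ or a *collar*, that is, the set of points of $\Omega$ within a small fixed distance of $\partial\Omega$. Collars will be needed in Section 4. Unless stated otherwise, the currents are smooth, and $\sigma$ is piecewise smooth and smooth on $\overline G$.

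Let $x_0\in\overline G$. If all $\nabla u_i$ vanish at $x_0$, put $m(x_0)=\infty$. Otherwise choose $u=u_\xi$ with $\nabla u(x_0)\ne0$, and introduce near $x_0$ the vector fields
$$
e_1=\frac{\nabla u}{|\nabla u|^2},\qquad e_2=Je_1,\qquad X_\pm=e_1\pm e_2,
$$
regarded as differential operators. Define
$$
m_\pm(x_0)=\inf\{k\ge0:\ X_\pm^kD_{ij}(x_0)\neq0\text{ for some }i,j\},\qquad m(x_0)=\max_\pm m_\pm(x_0).
$$
The *type* is $m=\sup_{\overline G}m(x_0)$. When it is finite, we put
$$
\kappa=\frac1{m+1},\qquad \ell=\frac m{m+1}.
$$

With $a_i=e_1u_i$ and $b_i=e_2u_i$, we have
$$
\nabla u_i=a_i\nabla u+b_iJ\nabla u .
$$
The $b_i$ and the $D_{ij}$ generate the same ideal of germs at $x_0$, so either family can be used in the definition. The choice of $u$ is also immaterial. Indeed, if all $D_{ij}(x_0)=0$, another choice multiplies $X_\pm$ by a nonvanishing function and adds a field with coefficients in this ideal. By induction on $k$, this preserves the ideal generated by the $X_\pm^nD_{ij}$ with $n\le k$.

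**Assumption 3.1.** For each $x_0\in\partial G$ there is $\xi$ such that $|\partial_\nu u_\xi(x_0)|\ne|\partial_\tau u_\xi(x_0)|$.

For this choice of $u$, both fields $X_\pm$ are transversal to $\partial G$. The condition holds wherever some Jacobian is nonzero. It also holds at every insulated boundary point where some gradient is nonzero.

### 3.1. Stability of the linearized system

We consider in $G$ the system
$$
\begin{aligned}
\nabla(\sigma q_i)-\sigma J(\nabla w_i+\gamma\nabla u_i)&=g_i,\\
\sigma(\gamma\nabla u_i\cdot\nabla u_j+\nabla u_i\cdot\nabla w_j+\nabla u_j\cdot\nabla w_i)&=h_{ij},
\end{aligned} \tag{3.1}
$$
for the unknowns $\gamma$ and $\mathbf w=(w_i,q_i)_{i=1}^N$. Here $w_i$ and $\sigma q_i$ represent the variations of $u_i$ and $v_i$.

Fix $x_0$ and $u=u_\xi$ as above. The symbol $\equiv$ will denote equality near $x_0$ up to a linear combination, with smooth coefficients, of the undifferentiated components of $\mathbf w$, $g$ and $h$. In the frame $e_1,e_2$, the system becomes
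$$
\begin{gathered}
e_1q_i+e_2w_i+\gamma b_i\equiv0,\qquad e_2q_i-e_1w_i-\gamma a_i\equiv0,\\
\gamma(a_ia_j+b_ib_j)+(a_ie_1+b_ie_2)w_j+(a_je_1+b_je_2)w_i\equiv0 .
\end{gathered} \tag{3.2}
$$
Write $w=w_\xi$ and $q=q_\xi$. Since $a_\xi=1$ and $b_\xi=0$,
$$
\gamma\equiv-2e_1w,\qquad e_1q+e_2w\equiv0,\qquad e_2q+e_1w\equiv0. \tag{3.3}
$$
Adding and subtracting the last two relations gives the transport equations
$$
X_\pm(w\pm q)\equiv0. \tag{3.4}
$$

Next fix $i$ and set
$$
P=b_iw,\qquad Q=b_iq,\qquad Y=w_i-a_iw,\qquad Z=q_i-a_iq .
$$
The mixed density of $u$ and $u_i$ gives $e_1Y+e_2P\equiv0$. The first line of (3.2), combined with (3.3), gives $e_2Z\equiv e_1Y$ and $e_1Z+e_2Y\equiv2e_1P$. Multiplying the last two relations of (3.3) by $b_i$, we arrive at
$$
\begin{gathered}
e_1Q+e_2P\equiv0,\qquad e_2Q+e_1P\equiv0,\\
e_1Y+e_2P\equiv0,\qquad e_2Z+e_2P\equiv0,\qquad e_1Z+e_2Y-2e_1P\equiv0 .
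\end{gathered} \tag{3.5}
$$
The degenerate factor $b_i$ no longer appears in the principal part.

The $5\times4$ symbol $L(\zeta)$ of (3.5) is injective for every nonzero *complex* $\zeta=(\zeta_1,\zeta_2)$. To see this, let $(P,Q,Y,Z)$ be a null vector. The first two rows give $(\zeta_1^2-\zeta_2^2)P=0$. Multiplying the last row by $\zeta_1\zeta_2$ and using the third and fourth gives $\zeta_2(3\zeta_1^2+\zeta_2^2)P=0$. Hence $P=0$, and then $Q=0$. The remaining relations $\zeta_1Y=\zeta_2Z=\zeta_1Z+\zeta_2Y=0$ force $Y=Z=0$.

These computations yield an estimate that uses no boundary condition.

**Lemma 3.2.** *Let Assumption 3.1 hold, let $m<\infty$ and let $t\ge0$. If $\mathbf w,g,h\in H^t(G)$ and a distribution $\gamma$ satisfy (3.1), then $\mathbf w\in H^{t+\kappa}(G)$ and*
$$
\|\mathbf w\|_{t+\kappa}+\|\gamma\|_{t-\ell}\le C\|(g,h,\mathbf w)\|_t . \tag{3.6}
$$

*Proof.* The $4\times4$ minors of $L$ have no common nonzero root. By the Nullstellensatz, their ideal contains all monomials of some degree $n$. Cramer's rule then gives
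$$
\zeta^\alpha I_4=K_\alpha(\zeta)L(\zeta),\qquad|\alpha|=n,
$$
with polynomial matrices $K_\alpha$ homogeneous of degree $n-1$. Substitute $e_1,e_2$ for $\zeta_1,\zeta_2$. Commutators contribute terms of order at most $n-1$ in $\mathbf w$. Thus every derivative of $(P,Q,Y,Z)$ of order at most $n$ is a differential expression of order at most $n-1$ in $(g,h,\mathbf w)$.

By (2.1), on a small Lipschitz neighborhood of $x_0$ in $G$,
$$
\|(b_iw,\ b_iq,\ w_i-a_iw,\ q_i-a_iq)\|_{t+1}\le C\|(g,h,\mathbf w)\|_t\qquad\text{for every }i. \tag{3.7}
$$

If $x_0\in\partial G$, we take $u$ from Assumption 3.1. For each sign, choose flow coordinates in which $X_\pm$ is $\partial_{y_2}$ or $-\partial_{y_2}$ and, at a boundary point, $G$ is $\{y_2>0\}$. There are $i$ and $j\le m$ with $X_\pm^jb_i(x_0)\ne0$. In view of (3.4) and (3.7), Lemma 2.2 applies to a cutoff of $w\pm q$, with $b=b_i$. It bounds $w$ and $q$ in $H^{t+\kappa}$ near $x_0$. Then (3.7) bounds all $w_i,q_i$, and (3.3) bounds $\gamma$ in $H^{t+\kappa-1}=H^{t-\ell}$. A finite covering of $\overline G$ completes the proof. ∎

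Suppose that $G=\Omega$ and $\sigma_n\to\sigma$ in $C^\infty(\overline\Omega)$. Then the potentials and the flow coordinates converge in $C^\infty$. The conditions $\nabla u\ne0$, $X_\pm^jb_i\ne0$ and $X_\pm\cdot\nu\ne0$ persist on fixed neighborhoods. Hence (3.6) holds at $\sigma_n$ for all large $n$, with the same $\kappa$ and a common constant.

We now remove the lower order term.

**Proposition 3.3.** *In the setting of Lemma 3.2, suppose also that $\mathbf w\in H^1(G)$, that $q_i=0$ on $\partial\Omega$ and that $\int_Gw_i=0$. Then*
$$
\|\mathbf w\|_{t+\kappa}+\|\gamma\|_{t-\ell}\le C\|(g,h)\|_t . \tag{3.8}
$$
*If $G=\Omega$, the estimate is uniform for conductivities in a $C^\infty$ neighborhood of $\sigma$.*

*Proof.* Otherwise, by (3.6), there are solutions with $\|\mathbf w_n\|_t=1$ and $\|(g_n,h_n)\|_t\to0$. For the last assertion they belong to conductivities $\sigma_n\to\sigma$. By (3.6) and compactness, a subsequence satisfies $\mathbf w_n\to\mathbf w\ne0$ in $H^t$ and $\gamma_n\rightharpoonup\gamma$. The limit solves (3.1) with $g=h=0$. Repeated use of Lemma 3.2 shows that it is smooth on $\overline G$.

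We first check that the boundary condition survives. Let $x_0\in\partial\Omega$ and take $\xi$ as in Assumption 3.1. By (3.4), both $r=w_\xi\pm q_\xi$ and $X_\pm r$ converge in $L^2$ near $x_0$ along the sequence. For smooth $\varphi$ supported near $x_0$,
$$
\int_{\partial\Omega}\varphi\,r\,X_\pm\cdot\nu=\int_G\big(\varphi X_\pm r+r\,\nabla\cdot(\varphi X_\pm)\big).
$$
Since $X_\pm\cdot\nu\ne0$, the traces converge as distributions. Thus $q_\xi(x_0)=0$ in the limit. The admissible $\xi$ form a nonempty open set, so every $q_i$ vanishes on $\partial\Omega$.

Put $S_i=\nabla w_i+\frac\gamma2\nabla u_i$. The equation $h=0$ reads $S_i\cdot\nabla u_j+S_j\cdot\nabla u_i=0$. Since $m<\infty$, the gradients span $\mathbb R^2$ on a dense open set. On this set, $\nabla u_i\mapsto S_i$ defines a skew linear map, so $S_i=\theta J\nabla u_i$. The function
$$
\theta=\sum_iS_i\cdot J\nabla u_i\Big/\sum_i|\nabla u_i|^2
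$$
is smooth on $\overline G$. By continuity,
$$
\nabla w_i=-\frac\gamma2\nabla u_i+\frac\theta\sigma\nabla v_i,\qquad
\nabla(\sigma q_i)=\frac\gamma2\nabla v_i-\sigma\theta\nabla u_i\qquad\text{on }\overline G. \tag{3.9}
$$
Taking curls and using the spanning property again gives, respectively,
$$
\tfrac12J\nabla\gamma=\nabla\theta-\theta\nabla\log\sigma,\qquad
\tfrac12J\nabla\gamma=-\nabla\theta-\theta\nabla\log\sigma .
$$
Hence $\theta$ is constant.

On $\partial\Omega$, the second identity in (3.9) gives $\frac\gamma2f_i=\sigma\theta\,\partial_\tau u_i$. Choose $f_i\not\equiv0$. At a boundary maximum of $v_i$, Hopf's lemma and (2.3) give $f_i=0$ and $\partial_\tau u_i\ne0$. Therefore $\theta=0$. It follows that $\gamma$ is constant and $\gamma f_i=0$, so $\gamma=0$. Now (3.9) and the normalizations give $\mathbf w=0$, a contradiction. ∎

### 3.2. Sharpness

For the rest of this section, $G=\Omega$. The least visible perturbations oscillate across a short piece of an integral curve of $X_+$ or $X_-$.

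**Lemma 3.4.** *Let $k\ge0$ be an integer with $m(x_0)\ge k$. If $x_0\in\partial\Omega$ and some gradient is nonzero at $x_0$, let Assumption 3.1 hold at this point. Then for large $\lambda$ there are $\rho_\lambda\in C_c^\infty(\Omega)$ such that*
$$
\|\rho_\lambda\|_s\asymp\lambda^s\quad(s\ge-1),\qquad
\|\mathbf H'(\sigma)\rho_\lambda\|_t\le C\lambda^{t-k/(k+1)}\quad(t\ge0). \tag{3.10}
$$
*With $t=0$, the same holds for piecewise smooth $\sigma$ and Lipschitz currents, provided both are smooth near $x_0$.*

*Proof.* For the first relation it suffices to have $\|\rho_\lambda\|_0\asymp1$ and the upper bounds, because the lower bounds then follow by interpolation.

Suppose first that $k=0$ or that all gradients vanish at $x_0$. Let $\rho_\lambda$ be an $L^2$-normalized first derivative of a bump function of width $1/\lambda$, placed in $\Omega$ within distance $C/\lambda$ of $x_0$. By (2.4), (2.5) and elliptic regularity,
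$$
\|\mathbf H'(\sigma)\rho_\lambda\|_t\le C\sum_i\|\rho_\lambda\nabla u_i\|_t .
$$
This is $O(\lambda^t)$ in the first case and $O(\lambda^{t-1})$ in the second.

Otherwise choose the sign for which $m_\pm(x_0)\ge k\ge1$, and use the flow coordinates from Lemma 3.2. Put $\varepsilon=\lambda^{-1/(k+1)}$, fix a nonzero $\chi\in C_c^\infty((-1,1)\times(1,2))$, and define
$$
r=\lambda^{-1/2}\chi(y_1/\varepsilon^k,\,y_2/\varepsilon)\sin(\lambda y_1),\qquad \gamma=-2e_1r,\qquad\rho_\lambda=\sigma\gamma .
$$
The support has area comparable to $1/\lambda$, and on it $b_i=O(|y_1|+|y_2|^k)=O(\varepsilon^k)$. Direct differentiation and interpolation give $\|r\|_t\le C\lambda^{t-1}$ and
$$
\|r\|_t+\|X_\pm r\|_t+\|b_i\nabla r\|_t\le C\lambda^t\varepsilon^k. \tag{3.11}
$$
Since $e_1y_1\ne0$, we also have $\|\rho_\lambda\|_0\asymp1$. This proves the first relation in (3.10).

Insert $\gamma$, $\hat w_i=a_ir$ and $\hat q_i=\pm a_ir$ into (3.1), and call the right sides $\hat g,\hat h$. The expressions in (3.2) show that these are combinations of $r$, $X_\pm r$ and the $b_i\nabla r$, with smooth coefficients. They therefore obey the bound (3.11). The true solution $w_i$ of (2.5) satisfies
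$$
\int_\Omega\sigma\nabla(w_i-\hat w_i)\cdot\nabla\varphi=-\int_\Omega J\hat g_i\cdot\nabla\varphi ,
$$
so $\|\nabla(w_i-\hat w_i)\|_t\le C\|\hat g_i\|_t$. Formula (2.4) now gives the second relation in (3.10). For $t=0$, only the energy estimate and the boundedness of $\nabla u_i$ were used away from $x_0$. ∎

Combining the two directions, we obtain the exact loss.

**Theorem 3.5.** *Let $\sigma$ and the currents be smooth, and let Assumption 3.1 hold. For $t\ge0$ and $0\le\mu<1$, there is a constant $C$ with*
$$
\|\rho\|_{t-\mu}\le C\|\mathbf H'(\sigma)\rho\|_t\qquad\text{for all }\rho\in C^\infty(\overline\Omega)
$$
*if and only if $m<\infty$ and $\mu\ge m/(m+1)$.*

*Proof.* By (2.5), the field $\sigma(\nabla w_i+\gamma\nabla u_i)$ is divergence free and tangent to $\partial\Omega$. It therefore has a stream function $\sigma q_i$ vanishing on $\partial\Omega$. Thus (3.1) holds with $g=0$ and $h=\mathbf H'(\sigma)\rho$, and Proposition 3.3 gives sufficiency. Conversely, the estimate and Lemma 3.4 give $\mu\ge k/(k+1)$ for every integer $0\le k\le m$. ∎

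Every finite type $k\ge1$ occurs. On the unit disc take $\sigma=1$, $u_1=x_1$ and a harmonic polynomial $u_2$ with
$$
D_{12}=\partial_{x_2}u_2=\operatorname{Im}z+\frac1{2k}\operatorname{Re}z^k,\qquad z=e^{-\mathrm i\pi/4}(x_1+\mathrm ix_2).
$$
Then $X_-D_{12}$ and $X_+^kD_{12}$ never vanish, and $m_+(0)=k$. Assumption 3.1 is satisfied by $u_1$ except at $z=\pm1,\pm\mathrm i$, where $D_{12}\ne0$.

### 3.3. Nonlinear stability and convergence

For a class $\mathcal A$ of conductivities, define the worst-case error at $\sigma$ by
$$
E_{\mathcal A}(\delta)=\sup\big\{\|\tilde\sigma-\sigma\|_0:\ \tilde\sigma\in\mathcal A,\ \|\mathbf H(\tilde\sigma)-\mathbf H(\sigma)\|_0\le\delta\big\}.
$$

**Theorem 3.6.** *Let $\sigma$ and the currents be smooth, let Assumption 3.1 hold, and let $m<\infty$. For $p\ge2$, let $\mathcal B$ be a sufficiently small ball about $\sigma$ in $H^p(\Omega)$.*

*(i) For all $\tilde\sigma\in\mathcal B$,*
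$$
\|\tilde\sigma-\sigma\|_{-\ell}\le C\|\mathbf H(\tilde\sigma)-\mathbf H(\sigma)\|_0. \tag{3.12}
$$
*The number $\ell$ cannot be decreased, and $E_{\mathcal B}(\delta)\asymp\delta^{p/(p+\ell)}$ as $\delta\to0$.*

*(ii) There is $p_0$ with the following property. If $p\ge p_0$, $\eta\in(0,1)$ and $\mathcal B$ is small enough, then (3.12) holds for any two elements $\tilde\sigma,\bar\sigma$ of $\mathcal B$, and*
$$
\|\mathbf H(\tilde\sigma)-\mathbf H(\bar\sigma)-\mathbf H'(\bar\sigma)(\tilde\sigma-\bar\sigma)\|_0\le\eta\,\|\mathbf H(\tilde\sigma)-\mathbf H(\bar\sigma)\|_0 . \tag{3.13}
$$

*Proof.* Proposition 3.3 gives $\|\rho\|_{-\ell}\le C\|\mathbf H'(\bar\sigma)\rho\|_0$ for $\bar\sigma$ in a $C^\infty$ neighborhood of $\sigma$. Such a neighborhood contains all smooth functions in some open $H^{p_0}$ ball about $\sigma$, with $p_0\ge2$. By density, the estimate extends to this ball and to $\rho\in H^2$.

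Let $\rho=\tilde\sigma-\bar\sigma$, taking $\bar\sigma=\sigma$ in (i). Lemma 2.1 and (2.2) give
$$
\|\mathbf H(\tilde\sigma)-\mathbf H(\bar\sigma)-\mathbf H'(\bar\sigma)\rho\|_0\le C\|\rho\|_{1+\ell}\,\|\mathbf H'(\bar\sigma)\rho\|_0 .
$$
On a small ball, $C\|\rho\|_{1+\ell}\le\eta/(1+\eta)$. The triangle inequality then gives (3.12) and (3.13). The upper bound for $E_{\mathcal B}$ follows from (2.2).

For the lower bounds, use Lemma 3.4 with $k=m$. For a small fixed $c>0$, the conductivities $\tilde\sigma_\lambda=\sigma+c\lambda^{-p}\rho_\lambda$ lie in $\mathcal B$. By Lemma 2.1,
$$
\|\mathbf H(\tilde\sigma_\lambda)-\mathbf H(\sigma)\|_0\le C(\lambda^{-p-\ell}+\lambda^{1-2p})\le C\lambda^{-p-\ell},\qquad
\|\tilde\sigma_\lambda-\sigma\|_s\asymp\lambda^{s-p}. \tag{3.14}
$$
This excludes a smaller $\ell$. Choosing $C\lambda^{-p-\ell}=\delta$ gives the lower bound for $E_{\mathcal B}$. ∎

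Inequality (3.13) is the tangential cone condition. It is the nonlinearity hypothesis under which TPG-$\Theta$, with a sufficiently close initial guess and the parameter choices of [23, 24], stays in the ball and reaches a residual $O(\delta)$ after finitely many steps. By (ii) and (2.2), any iterate in $\mathcal B$ with such a residual has $L^2$ error $O(\delta^{p/(p+\ell)})$. By (i), no method has a better worst-case order on $\mathcal B$. Here $\mathbf H:H^p\to L^2$ is treated as one equation. We do not assert the cone condition for each single density on an $L^2$ ball, which is the form assumed in [24].

## 4. Full and limited-angle data

Two smooth currents form a *convex pair* if, as $x$ runs once around $\partial\Omega$, the point $V(x)=(v_1,v_2)(x)$ runs once counterclockwise around the boundary of a convex set with nonempty interior, possibly with pauses. By (2.3), this property does not depend on $\sigma$.

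The main example uses three electrodes. Let $\phi_0,\phi_1,\phi_2\ge0$ be smooth functions of integral one, supported in disjoint arcs, and put
$$
f_1=\phi_1-\phi_0,\qquad f_2=\phi_2-\phi_0. \tag{4.1}
$$
Then $V$ traces a triangle, counterclockwise after possibly exchanging the indices. All three supports may lie in one arbitrarily short arc.

**Lemma 4.1.** *Let $\sigma$ be piecewise smooth and let $f_1,f_2$ be a convex pair. Then $\det\nabla V$ has a positive lower bound on each compact subset of $\Omega$. Assumption 3.1 holds on $\partial\Omega$. A point $x_0\in\partial\Omega$ has $m(x_0)=1$ if $f_1(x_0)=f_2(x_0)=0$, and $m(x_0)=0$ otherwise.*

*Proof.* Let $\xi\ne0$ and suppose that $\nabla v_\xi(x_0)=0$ at some $x_0\in\Omega$. On an interface, the two one-sided gradients vanish together by the transmission conditions. Nonconstant planar solutions vanish only to finite order, even for measurable coefficients [1]. Hence, in polar coordinates at $x_0$, the leading Taylor term of $v_\xi-v_\xi(x_0)$ is
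$$
r^k(A\cos k\vartheta+B\sin k\vartheta),\qquad k\ge2 .
$$
On an interface we measure $\vartheta$ from the tangent, and the two values of $B$ differ by a positive factor. In either case, $v_\xi-v_\xi(x_0)$ has alternating signs on four short rays from $x_0$. By the maximum principle, these extend to paths of constant sign that reach $\partial\Omega$. This gives four sign changes on the boundary, contrary to convexity.

Thus the function $\sigma D_{12}=\sigma^{-1}\det\nabla V$, which is continuous across the interfaces, has no zero in $\Omega$. It is positive because $\int_\Omega\det\nabla V=\int_{\partial\Omega}v_1\,dv_2>0$.

Now let $x_0\in\partial\Omega$. A supporting line at $V(x_0)$ provides $\xi\ne0$ such that $v=v_\xi$ attains its maximum at $x_0$. By Hopf's lemma and (2.3), $u=u_\xi$ satisfies $\partial_\nu u=0\ne\partial_\tau u$ there. This proves Assumption 3.1. It also shows that $D_{12}(x_0)=0$ exactly when both currents vanish at $x_0$.

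In that case choose $u_i$ independent of $u$, and use $(u,v)$ as local coordinates. From
$$
du_i=a_i\,du+\sigma^{-1}b_i\,dv,\qquad dv_i=-\sigma b_i\,du+a_i\,dv
$$
we obtain the elliptic equation
$$
\partial_u^2(\sigma^{-1}b_i)+\partial_v^2(\sigma b_i)=0 .
$$
The function $b_i$ has a strict sign in $\Omega$ near $x_0$ and vanishes at $x_0$. Hence $\partial_\tau b_i(x_0)=0$, and Hopf's lemma gives $\partial_\nu b_i(x_0)\ne0$. No sign condition on the zeroth order coefficient is needed, because the extreme value is zero. Since both $X_\pm$ are transversal, $X_\pm b_i(x_0)\ne0$. ∎

### 4.1. Results for full data

If $\sigma$ is smooth and the currents of a convex pair have no common zero, Lemma 4.1 gives $m=0$. This applies to the currents $x_1,x_2$ on the disc used in [24]. Theorems 3.5 and 3.6 then give Lipschitz stability without loss, in agreement with the elliptic theory [5, 14].

### 4.2. Results for limited-angle data

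Let $\sigma$ be piecewise smooth, and let $G_0$ be a collar whose closure meets no interface. Fix $p\ge2$ and $M$ with $M^{-1}<\inf\sigma\le\sup\sigma<M$, and put
$$
\mathcal A=\big\{\tilde\sigma\in L^\infty(\Omega):\ M^{-1}\le\tilde\sigma\le M,\ \ \|\tilde\sigma-\sigma\|_{H^p(G_0)}\le M\big\}.
$$
Elements of $\mathcal A$ need not be close to $\sigma$, and their discontinuities outside $G_0$ are arbitrary. The data misfit is taken to be infinite if $\mathbf H(\tilde\sigma)\notin L^2$.

**Theorem 4.2.** *Let $\sigma$ and $\mathcal A$ be as above, and suppose that all currents vanish on a nonempty open arc.*

*(i) For every finite family of Lipschitz currents and every $\mu<1/2$, the ratio of $\|\tilde\sigma-\sigma\|_{-\mu}$ to $\|\mathbf H(\tilde\sigma)-\mathbf H(\sigma)\|_0$ is unbounded on $\mathcal A$. Moreover, $E_{\mathcal A}(\delta)\ge c\,\delta^{2p/(2p+1)}$ for small $\delta$.*

*(ii) For a convex pair, in particular for (4.1), and for every compact $K\subset\Omega$, there is $C$ such that*
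$$
\|\tilde\sigma-\sigma\|_{H^{-1/2}(\Omega)}+\|\tilde\sigma-\sigma\|_{L^2(K)}\le C\|\mathbf H(\tilde\sigma)-\mathbf H(\sigma)\|_{L^2(\Omega)}\qquad\text{for all }\tilde\sigma\in\mathcal A. \tag{4.2}
$$
*Consequently, $E_{\mathcal A}(\delta)\asymp\delta^{2p/(2p+1)}$ as $\delta\to0$.*

*Proof.* (i) At a point $x_0$ of the insulated arc, all gradients are tangent to the boundary. Hence Lemma 3.4 applies with $k=1$ and $t=0$. For small $c$ and large $\lambda$, the conductivities $\sigma+c\lambda^{-p}\rho_\lambda$ belong to $\mathcal A$ and satisfy (3.14) with $\ell=1/2$. Both claims follow.

(ii) Write $H=\mathbf H(\sigma)$, $\tilde H=\mathbf H(\tilde\sigma)$, $\rho=\tilde\sigma-\sigma$ and $\delta=\|\tilde H-H\|_{L^2(\Omega)}$. The left side of (4.2) is bounded on $\mathcal A$, so we may assume that $\delta$ is small. Choose a collar $G$ that is strictly thinner than $G_0$ and disjoint from $K$. Normalize the stream functions so that $\tilde V=V$ on $\partial\Omega$.

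*Step 1: convergence as $\delta\to0$.* Approximate $\tilde\sigma$ almost everywhere by smooth conductivities with the same bounds. The stream functions converge in $H^1$, so Lemma 4.1 gives $\det\nabla\tilde V\ge0$ almost everywhere. Since $\nabla V\nabla V^T=\sigma H$, polar decomposition gives rotations $O,\tilde O\in SO(2)$ with
$$
\nabla V=\sqrt\sigma\,H^{1/2}O,\qquad\nabla\tilde V=\sqrt{\tilde\sigma}\,\tilde H^{1/2}\tilde O .
$$
Therefore
$$
\nabla(\tilde V-V)=H^{1/2}T+R,\qquad T=\sqrt{\tilde\sigma}\,\tilde O-\sqrt\sigma\,O,\qquad|R|\le C|\tilde H^{1/2}-H^{1/2}|. \tag{4.3}
$$
The matrix $T$ is a multiple of a rotation. In the Frobenius norm, it follows that
$$
\det T=\tfrac12|T|^2\ge(\sqrt{\tilde\sigma}-\sqrt\sigma)^2\ge c\rho^2 .
$$

We use the classical identity $\int_\Omega\det\nabla W=0$ for $W\in H_0^1(\Omega;\mathbb R^2)$. Both $H$ and $T$ are bounded, and $|R|\le C|\tilde H-H|^{1/2}$. Taking $W=\tilde V-V$ therefore gives
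$$
\int_\Omega\sqrt{\det H}\,\rho^2\le C(\delta^{1/2}+\delta).
$$
Since $\det H>0$ in $\Omega$ and $\rho$ is bounded, $\rho\to0$ in $L^2$ as $\delta\to0$, uniformly on $\mathcal A$. By the energy estimate, the same holds for $\nabla(\tilde u_i-u_i)$.

*Step 2: the collar.* In this step all norms are taken on $G$. Set
$$
w_i=\tilde u_i-u_i,\qquad q_i=(\tilde v_i-v_i)/\sigma,\qquad\gamma=\rho/\sigma,\qquad\Phi=(\rho,\nabla w_1,\nabla w_2),
$$
with additive constants chosen so that $\int_Gw_i=0$. These functions solve (3.1) with
$$
g_i=\rho J\nabla w_i,\qquad
h_{ij}=\tilde H_{ij}-H_{ij}-\rho(\nabla u_i\cdot\nabla w_j+\nabla u_j\cdot\nabla w_i)-\tilde\sigma\nabla w_i\cdot\nabla w_j .
$$
By Lemma 4.1, the type on $\overline G$ is $1$, and Assumption 3.1 holds on both components of $\partial G$. Proposition 3.3 with $t=0$ and (2.2) give
$$
\|\mathbf w\|_{1/2}+\|\Phi\|_{-1/2}\le C\delta+C\|\Phi\|_{L^4}^2\le C\delta+C\|\Phi\|_{3/2}\|\Phi\|_{-1/2}.
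$$
Since $\tilde\sigma$ is bounded in $H^2(G_0)$, local elliptic regularity bounds $\nabla\tilde u_i$ in $H^2(G)$. Thus $\Phi$ is bounded in $H^2$, and Step 1 gives $\|\Phi\|_{3/2}\to0$ as $\delta\to0$. Absorbing the last term, we obtain
$$
\|\tilde V-V\|_{L^2(G)}+\|\rho\|_{H^{-1/2}(G)}\le C\delta. \tag{4.4}
$$

*Step 3: the interior.* Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\Omega\setminus G$. On its support $H$ is uniformly positive definite, so $|R|\le C|\tilde H-H|$ there. By (4.3) and (4.4),
$$
\nabla\big(\chi(\tilde V-V)\big)=\chi H^{1/2}T+R',\qquad\|R'\|_{L^2(\Omega)}\le C\delta .
$$
The determinant identity gives $\|\chi T\|_{L^2}^2\le C\delta\|\chi T\|_{L^2}+C\delta^2$, and hence $\|\chi\rho\|_{L^2}\le C\delta$. Together with (4.4), applied to $(1-\chi)\rho$, this proves (4.2).

Finally, interpolating (4.4) with the $H^p(G)$ bound gives $\|\rho\|_{L^2(G)}\le C\delta^{2p/(2p+1)}$. Step 3 bounds $\rho$ by $C\delta$ in $L^2(\Omega\setminus G)$, and (i) supplies the matching lower bound. ∎

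The constants in Theorem 4.2 depend on the electrodes, but the exponents do not depend on the length of the accessible arc. The sine currents of [24], extended by zero, are Lipschitz, so part (i) applies to them. They are not covered by part (ii).
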